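\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fr}{\mathrm{f}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Asymptotics of least-squares VAR(1) roots for large separable processes}
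\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complex eigenvalues (roots) of a first-order vector autoregression fitted by least squares to $T$ snapshots of an $N$-dimensional separable process, when $N/T\to c\in(0,1)$. The spatial covariance is an arbitrary positive definite matrix. The temporal covariance is either stationary, with a positive Lipschitz spectral density, or that of a random walk. The driving variables are real and i.i.d., with a bounded density and all moments finite. We prove that the roots have a limiting distribution, given by an explicit min--max formula, and we determine its support exactly. Without a signal, no root lies outside the outer boundary of the support in the limit. With a low-rank signal, the outliers in that region converge to the zeros of an explicit function. For AR(1) noise with coefficient $0<r<1$, the support has a hole around the true root $r$ exactly when $c>1-r^2$. In temporally white noise, an undamped rotating mode of strength $\theta$ produces outliers exactly when $\theta>\sqrt c$, the threshold that principal component analysis attains when the spatial covariance is known.
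\end{abstract}

\section{Introduction}\label{S:Intro}
A common way to summarize a spatio-temporal record $U_1,\dots,U_T\in\R^N$ is to regress each snapshot on the previous one. The least-squares coefficient is
\begin{equation}\label{E:LS}
\hat A=\Big(\sum_{t<T}U_{t+1}U_t^\top\Big)\Big(\sum_{t<T}U_tU_t^\top\Big)^{-1}.
\end{equation}
This is the first-order vector autoregression, or VAR(1), of econometrics, and the dynamic mode decomposition of fluid mechanics and signal processing \cite{schmid}. The eigenvalues of $\hat A$, which we call the \emph{roots}, are read as the decay rates and frequencies of the system. That reading is justified when $N$ is fixed and $T\to\infty$. In this article we ask what the roots look like under the Kolmogorov condition $N/T\to c\in(0,1)$.

We work with separable noise, whose covariance is the Kronecker product of a spatial factor $\Sigma^s$ and a temporal factor $\Sigma^t$, and we allow a low-rank signal to be added. Mi and Qiu \cite{miqiu} used free probability to compute the limiting spectral distribution (LSD) of the sample covariance matrix of such noise, for a shifted Wigner matrix $\Sigma^s$ and an AR(1) matrix $\Sigma^t$. From it they obtained a shrinkage estimator for spikes. Their LSD mixes the two factors, so a model for $\Sigma^s$ has to be supplied. The roots need no such model, because a change of $\Sigma^s$ replaces $\hat A$ by a similar matrix. Their LSD therefore describes the temporal structure alone, and their outliers can be interpreted without knowing $\Sigma^s$.

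We determine both. The hypotheses are collected in Assumption~\ref{A}. In brief, the driving variables are i.i.d.\ with a bounded density and all moments finite, and $\Sigma^t$ is either Toeplitz with a positive Lipschitz spectral density or the covariance of a random walk. Let $w(u)$ be the reciprocal of the spectral density on the unit circle, with $w=|1-u|^2$ for the random walk. Throughout, an integral without a measure is the average over $|u|=1$. We prove that the roots have the LSD $\mu=\frac1{2\pi}\Delta L$, where
\begin{equation}\label{E:L}
L(z)=\frac1{2c}\min_{s\in\R}\max_{|\xi|\le1}\Big\{\int\log\big(w^2+2e^sw\re(\xi(z-u))+e^{2s}|z-u|^2\big)-2cs\Big\}
\end{equation}
(Theorem~\ref{T:LSD}). The measure $\mu$ has a density, and its support is described by one equation and one inequality (Theorem~\ref{T:Shape}). Outside the outer boundary of the support, the only roots that persist are those created by the signal, and we locate them (Theorem~\ref{T:Outliers}).

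The two simplest noise models already show phase transitions. For AR(1) noise with coefficient $0<r<1$, all $N$ true roots equal $r$. Once $c>1-r^2$, the fitted roots surround $r$ and leave a hole there: a fixed disc around the true value contains only $O(\log T)$ of them (Corollary~\ref{C:AR}). In temporally white noise, an undamped rotating mode of strength $\theta$ produces outliers exactly when $\theta>\sqrt c$ (Corollary~\ref{C:White}). This is the threshold of \cite{bbp} for spatially whitened data, reached here without whitening. When $w$ is known, an outlier of such a mode also yields consistent estimates of its frequency and strength (Corollary~\ref{C:Est}).

\subsection{Earlier work and the non-Hermitian obstacles}
The bias of $\hat A$ has been studied in fixed dimension, both for its growth with the number of variables \cite{abadir} and for the effect of sensor noise \cite{dawson}. Under the Kolmogorov condition, most results on time series concern matrices with real spectrum. Examples are separable sample covariance matrices \cite{miqiu,dingyang}, symmetrized autocovariance matrices \cite{liu}, and the canonical correlations used in cointegration tests \cite{onatski,gorin}.

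The closest non-Hermitian results concern the unsymmetrized sample autocovariance matrix. Its LSD was found for white noise by Bose and Hachem \cite{bh1} and by Yao and Yuan \cite{yaoyuan}. Bose and Hachem \cite{bh2} then obtained deterministic equivalents for stationary complex Gaussian processes. That matrix is only the first factor in \eqref{E:LS}, and its spectrum depends on $\Sigma^s$. For white noise, our $\mu$ is the known law of a truncated Haar unitary matrix \cite{zs}. We are not aware of an earlier limit theorem in this regime for the roots of \eqref{E:LS} under temporal correlation, or for their outliers.

We follow Girko's Hermitization method \cite{bc}, and we treat outliers by the finite-rank determinant method of \cite{bgn,tao}. Random matrices are compared with free operators through \cite{bbvh,bvh}. Three further steps are needed. The first is a lower bound on the least singular value of $XBX^\top$, where $X$ is real and $B$ is complex and non-normal. No such bound holds for every $B$, since the matrix is singular when $B$ is antisymmetric and $N$ is odd. The second is a convexity property that turns the limiting equations into \eqref{E:L}. The third is an identity on the sphere that shows the density to be strictly positive, and so identifies the support.

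Sections~\ref{S:RMT} and~\ref{S:FP} collect the tools from random matrix theory and free probability. Section~\ref{S:Sep} specifies the model and bounds the least singular value. Section~\ref{S:Pot} analyzes the function $L$. Section~\ref{S:Main} proves the limit theorems and applies them to autoregressive noise and to low-rank modes.

\section{Random matrices and the logarithmic potential}\label{S:RMT}
We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\sym A=(A+A^\top)/2$, with no complex conjugation. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. Constants $C$ do not depend on $T$.

\begin{defn}
The empirical spectral distribution (ESD) of an $N\times N$ matrix $A$ is $\mu_N=\frac1N\sum_i\delta_{\lambda_i(A)}$. Its logarithmic potential is $L_N(z)=\frac1N\log|\det(z-A)|$, so that $\Delta L_N=2\pi\mu_N$.
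\end{defn}

The following form of Girko's lemma lets us ignore normalizing constants.

\begin{lem}\label{L:Girko}
Let $L$ be continuous on $\Cbb$, with $L(z)=\log|z|+O(1)$ at infinity. Suppose there are random numbers $\kappa_N$ such that $L_N(z)-\kappa_N\to L(z)$ in probability for almost every $z$. Then $\mu_N\to\frac1{2\pi}\Delta L$ weakly in probability.
\end{lem}

\begin{proof}
On a product of two discs, the function $\log|z-\lambda|-\log|z'-\lambda|$ of $(z,z')$ is bounded in $L^2$ uniformly in $\lambda$. Hence $L_N(z)-L_N(z')\to L(z)-L(z')$ in $L^1$, in probability. Integrating against $\Delta\varphi(z)$ for test functions $\varphi$ gives vague convergence. The growth of $L$ shows that the limit has mass one.
\end{proof}

We also need a crude anti-concentration bound.

\begin{lem}\label{L:Anti}
Let $p$ be a complex polynomial of degree $1\le m\le4$ in i.i.d.\ real variables that have a bounded density and all moments finite. If some monomial of degree $m$ has a coefficient of modulus $a>0$, then $\mathbb P(|p|\le aT^{-40})\le CT^{-3}$.
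\end{lem}

\begin{proof}
Condition on all variables except the $n\le4$ that occur in the monomial. Its coefficient is unchanged. After passing to the real or imaginary part, we have $\sup_K|p|\ge a/C$ on $K=[-T,T]^n$. The inequality of \cite{bg} states that $\sup_K|p|\le(4n|K|/|E|)^m\sup_E|p|$ for measurable $E\subset K$. So the part of $K$ where $|p|\le aT^{-40}$ has volume at most $CT^{-6}$. The variables leave $K$ with probability $O(T^{-3})$.
\end{proof}

\section{Tools from free probability}\label{S:FP}
Let $l_e$ be the creation operators on a full Fock space, so that $l_e^*l_{e'}=\delta_{ee'}$. The operators $l_e+l_e^*$ are free semicircular variables in the vacuum state. We write $\E_\fr$ for the vacuum state applied to each entry of a matrix of operators.

For Hermitian $n\times n$ matrices $H_0,H_e$ and independent real variables $x_e$ of mean zero and variance one, put
\[
\cH=H_0+\sum_ex_eH_e,\qquad \cH_\fr=H_0\otimes1+\sum_eH_e\otimes(l_e+l_e^*).
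\]
By \cite{hrs}, for $\eta>0$ the matrix $G=\E_\fr(\cH_\fr-i\eta)^{-1}$ is the unique solution with $\im G\succ0$ of
\begin{equation}\label{E:MDE}
G=\Big(H_0-i\eta-\sum_eH_eGH_e\Big)^{-1}.
\end{equation}
The next statement combines the spectrum and resolvent bounds of \cite[Sec.~2]{bbvh}, for Gaussian $x_e$, with the corresponding universality bounds of \cite[Sec.~2]{bvh}.

\begin{thm}[\cite{bbvh,bvh}]\label{T:Free}
Let $\sigma^2=\|\sum_eH_e^2\|$, let $v^2$ be the norm of the covariance matrix of the entries of $\cH$, and suppose $\|x_eH_e\|\le R$. With probability at least $1-(n+1)e^{-t}$, every eigenvalue of $\cH$ is within
\[
C\big\{(v\sigma)^{1/2}(\log n)^{3/4}+vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big\}
\]
of the spectrum of $\cH_\fr$. Moreover,
\[
\|\E(\cH-i\eta)^{-1}-\E_\fr(\cH_\fr-i\eta)^{-1}\|\le v^2\sigma^2\eta^{-5}+C(R\sigma^2+R^3\log n)\eta^{-4}.
\]
The constant $C$ is universal.
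\end{thm}

We apply this as follows. Let $W$ be an $N\times T$ matrix of i.i.d.\ real variables with mean zero, variance one and all moments finite. Let $O$ be a deterministic orthogonal matrix, and put $X=T^{-1/2}WO$. For a deterministic complex matrix $\cD$ with blocks of sizes $(N,T)$ or $(N,T,T)$, let $\cL$ be obtained from $\cD$ by adding $X$ to block $(1,2)$ and $X^\top$ to block $(2,1)$. Thus
\[
\cL=\cD+\sum_eW_eE_e,\qquad \cL_\fr=\cD\otimes1+\sum_eE_e\otimes(l_e+l_e^*),
\]
where $e=(i,t)$ and the $E_e$ are real symmetric. Put $\cS(Y)=\sum_eE_eYE_e$. If $Y_{12}$ and $Y_{21}$ vanish, then
\begin{equation}\label{E:S}
\cS(Y)=\diag\big(T^{-1}\Tr Y_{22}\cdot I_N,\ T^{-1}\Tr Y_{11}\cdot I_T,\ 0\big),
\end{equation}
where the last block is absent in the two-block case. Let $\mathcal R(\eta)$ be the resolvent at $i\eta$ of the Hermitization $\left(\begin{smallmatrix}0&\cL\\ \cL^*&0\end{smallmatrix}\right)$, and define $\mathcal R_\fr(\eta)$ in the same way.

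\begin{cor}\label{C:Free}
The following hold uniformly in $\cD$, as $N/T\to c\in(0,1)$.
\begin{enumerate}
\item[(a)] $\|\E\mathcal R(\eta)-\E_\fr\mathcal R_\fr(\eta)\|\le CT^{-1/3}(1+\eta^{-5})$.
\item[(b)] For fixed $\eta$, the variance of $x^*\mathcal R(\eta)x'$ tends to zero uniformly over unit vectors $x,x'$.
\item[(c)] If $\|\cL_\fr^{-1}\|\le C$, then $\|\cL^{-1}\|\le2C$ w.h.p., and $x^*(\cL^{-1}-\E_\fr\cL_\fr^{-1})x'\to0$ in probability for deterministic unit vectors $x,x'$.
\end{enumerate}
\end{cor}

\begin{proof}
By conjugating $\cD$ we may take $O=I$. Condition the entries on $|W_e|\le T^{1/10}$ and standardize them again. The resulting errors are smaller than any power of $T$. Now $\sigma\le1$, $v\le2T^{-1/2}$ and $R\le CT^{-2/5}$. Theorem~\ref{T:Free} with $t=(\log T)^2$ gives (a) and the first part of (c).

For (b), let $p_j$ and $q_j$ be the norms of the components of $\mathcal R^*x$ and $\mathcal Rx'$ at the two copies of the index $j$. By the resolvent identity, used twice, resampling $W_{it}$ changes $x^*\mathcal Rx'$ by at most
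\[
CT^{-2/5}(p_iq_{N+t}+p_{N+t}q_i)+CT^{-4/5}\eta^{-1}(p_i+p_{N+t})(q_i+q_{N+t}).
\]
The squares of these bounds sum to $O(T^{-3/5})$, so (b) follows from the Efron--Stein inequality. Finally, under the hypothesis of (c), the lower left blocks of $\mathcal R(\eta)$ and $\mathcal R_\fr(\eta)$ are within $O(\eta)$ of $\cL^{-1}$ and $\cL_\fr^{-1}$ w.h.p. Use (a) and (b), and then let $\eta\to0$.
\end{proof}

To verify the hypothesis of (c) we use a factorization that goes back to Lehner \cite{lehner}.

\begin{lem}\label{L:Lehner}
Let $G$ be a bounded sequence of invertible matrices with $\|G^{-1}+\cS(G)-\cD\|\to0$. Suppose that the $j$-th iterates of the maps $Y\mapsto\cS(G^*YG)$ and $Y\mapsto\cS(GYG^*)$, applied to $I$, have norm at most $C\vartheta^j$ for a fixed $\vartheta<1$. Then $\cL_\fr^{-1}$ is bounded for large $T$, and $\|\E_\fr\cL_\fr^{-1}-G\|\to0$.
\end{lem}

\begin{proof}
Put $P=\sum_eGE_e\otimes l_e$ and $P'=\sum_eE_eG\otimes l_e^*$. Then
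\[
(1+P')G^{-1}(1+P)=\cL_\fr+\big(G^{-1}+\cS(G)-\cD\big).
\]
The two iterates in the statement are $(P^j)^*P^j$ and $(P')^j((P')^j)^*$. So the left side has the bounded inverse $(1+P)^{-1}G(1+P')^{-1}$. Its expectation is $G$, because $P'$ and $P^*$ annihilate the vacuum.
\end{proof}

\section{Separability and the least-squares pencil}\label{S:Sep}
The data matrix $U=(U_1,\dots,U_T)$ is
\begin{equation}\label{E:Model}
U=(\Sigma^s)^{1/2}\big(WO\,\Sigma^{1/2}+\Lambda F\big),\qquad \Sigma=\Sigma^t.
\end{equation}
The deterministic orthogonal matrix $O$ allows any real factorization of $\Sigma$, for instance the causal one. Every additive signal of rank $k$ can be written as $(\Sigma^s)^{1/2}\Lambda F$ with $\Lambda^\top\Lambda=I_k$. Thus $F=(F_1,\dots,F_T)$ is the signal measured in units of the spatial noise.

\begin{asm}\label{A}
We have $N/T\to c\in(0,1)$, and $\Sigma^s$ is positive definite. The entries of $W$ are i.i.d.\ real variables from a fixed law with mean zero, variance one, a bounded density and all moments finite. One of the following holds.
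\begin{enumerate}
\item[(S)] $\Sigma[a,b]=\int u^{a-b}f(u)$, where $f(u)=f(\bar u)$ is Lipschitz and strictly positive. We put $w=1/f$ and $Z=\emptyset$.
\item[(R)] $\Sigma[a,b]=\min(a,b)$. We put $w=|1-u|^2$ and $Z=\{1\}$.
\end{enumerate}
The rank $k\ge0$ is fixed, $\Lambda$ and $F$ are deterministic, $\Lambda^\top\Lambda=I_k$, and $\max_t|F_t|=o(\sqrt T)$. There is a positive semidefinite matrix-valued measure $\nu$ on the circle such that $T^{-1}\sum_{t\le T-j}F_tF_{t+j}^\top\to\int u^j\,d\nu$ for every $j\ge0$.
\end{asm}

The assumption is in force from now on. Random signals independent of $W$ are covered by conditioning.

Let $J$ be the cyclic shift, with $J_{t,t+1}=J_{T,1}=1$, and let $\Pi=I-e_Te_T^\top$. Put
\[
K_z=\Pi(z-J),\qquad V=T^{-1/2}F\Sigma^{-1/2},\qquad \tilde X=X+\Lambda V,\qquad M_z=\tilde X\Sigma^{1/2}K_z\Sigma^{1/2}\tilde X^\top.
\]
Since $UK_zU^\top=\sum_{t<T}U_t(zU_t-U_{t+1})^\top$, we have
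\begin{equation}\label{E:Pencil}
\det(z-\hat A)=\frac{\det M_z}{\det(\tilde X\Sigma^{1/2}\Pi\Sigma^{1/2}\tilde X^\top)}.
\end{equation}
The spatial covariance has cancelled. We write $M_z^\circ$ for the matrix obtained from $M_z$ by replacing $K_z$ with $z-J$. The two differ by a matrix of rank at most one.

\subsection{Properties of the temporal covariance matrix}
Call a bounded sequence of $T\times T$ matrices a \emph{corner sequence} if, for some fixed $m$, its entries vanish unless each of the two indices is within $m$ of $1$ or $T$. A sequence $A_T$ has the continuous \emph{symbol} $a$ if, for every $\epsilon>0$, the difference $A_T-a(J)$ is eventually within $\epsilon$ in norm of a corner sequence.

Multiplication by $J$ preserves corner sequences. So the sequences with a symbol form a $C^*$-algebra, modulo sequences tending to zero, and the symbol is a $*$-homomorphism. In particular, bounded inverses and positive square roots have the expected symbols. Approximation by trigonometric polynomials gives
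\begin{equation}\label{E:Symbol}
T^{-1}\Tr A_T\to\int a,\qquad T^{-1}FA_TF^\top\to\int a\,d\nu.
\end{equation}

\begin{lem}\label{L:Time}
(a) We have $\|\Sigma^{-1}\|\le C$ and $\|\Sigma\|\le CT^2$. The sequence $\Sigma^{-1}$ has symbol $w$, and $\|\Sigma^{-1/2}-\sqrt w(J)\|_F^2\le C\sqrt T$.

(b) Suppose $w+a_0-a_1u$ has no zero on the circle and has winding number zero. Then $\Sigma^{-1}+\Pi(a_0-a_1J)$ has a bounded inverse for large $T$.
\end{lem}

\begin{proof}
Consider (S). Approximate $f$ within $C/m$ by a trigonometric polynomial of degree $m$. Then $\Sigma-f(J)$ is within $C/m$ of a bounded matrix supported in two $m\times m$ corners. This gives the symbol, and $m\asymp\sqrt T$ gives the Frobenius bound. For (b), multiply by $\Sigma$ on the right. The product is block triangular. Its last row is $e_T^\top$, and its leading block is the Toeplitz matrix of $f\cdot(w+a_0-a_1u)$. Toeplitz matrices of a continuous nonvanishing function with winding number zero have uniformly bounded inverses for large $T$ \cite[Ch.~2]{bs}.

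Consider (R), and put $J_0=\Pi J$. Then $\Sigma^{-1}=I+\Pi-J_0-J_0^\top$, which differs from $w(J)$ by a corner sequence. The inequality $\|A^{1/2}-B^{1/2}\|_F^2\le\Tr|A-B|$ completes (a). In (b) the hypothesis means that $w+a_0-a_1u=q^{-1}(1-pu)(1-q\bar u)$ with $|p|<1$ and $0<|q|<1$. Then
\[
\Sigma^{-1}+a_0\Pi-a_1J_0=q^{-1}(I-pJ_0)(I-qJ_0^\top)+(1-q^{-1})e_Te_T^\top.
\]
The first term has a bounded inverse. The denominator in the Sherman--Morrison formula tends to $q(1-p)/(1-pq)\ne0$.
\end{proof}

\subsection{The least singular value}
\begin{lem}\label{L:LSV}
For almost every $z$ there is $C$ such that $\|M_z^{-1}\|+\|(M_z^\circ)^{-1}\|\le T^C$ w.h.p.
\end{lem}

\begin{proof}
Take $z\notin\R$ with $|z|\ne1$. Write $M=\tilde XB\tilde X^\top$ for either matrix, and put $B^\circ=\Sigma^{1/2}(z-J)\Sigma^{1/2}$. Each principal minor of $M$ is almost surely a nonzero polynomial in $z$. So for almost every $z$, all principal submatrices are almost surely invertible.

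\emph{Step 1: reduction to the symmetric part.} We have $M=zS-S'$, with $S,S'$ real and $S\succeq C^{-1}\tilde X\Pi'\tilde X^\top$. Here $\Pi'$ is the orthogonal projection onto the range of $\Sigma^{1/2}\Pi$. By Lemma~\ref{L:Anti} with $m=1$, w.h.p.\ each row of $\tilde X\Pi'$ is at distance at least $T^{-C}$ from the span of the others. Hence $\|S^{-1}\|\le T^C$. The matrix $\sym M$ is a real symmetric matrix plus $i(\im z)S$, so $\|(\sym M)^{-1}\|\le T^C$. The identity
\begin{equation}\label{E:Sym}
\sym(M^{-1})=M^{-1}(\sym M)(M^{-1})^\top
\end{equation}
now gives $\|M^{-1}\|\le T^C\|\sym(M^{-1})\|$. It suffices to bound the $2\times2$ principal blocks of $\sym(M^{-1})$.

Choose two rows $x_1^\top,x_2^\top$ of $\tilde X$, and let $X_0$ consist of the other rows. The corresponding block of $M^{-1}$ is the inverse of $(x_a^\top B'x_b)_{a,b\le2}$, where
\[
B'=B-BX_0^\top(X_0BX_0^\top)^{-1}X_0B.
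\]
By the adjugate formula, the symmetric part of this block has norm at most
\begin{equation}\label{E:Block}
\frac{\|\tilde X\|^2\,\|\sym B'\|}{|p(x_1,x_2)|},\qquad
p=(x_1^\top B'x_1)(x_2^\top B'x_2)-(x_1^\top B'x_2)(x_2^\top B'x_1).
\end{equation}

\emph{Step 2: $B'$ is far from antisymmetric.} We claim that there is $\delta>0$ such that w.h.p.\ $s_3(\sym B')\ge\delta$ for all pairs of rows. Let $B''$ be defined like $B'$, with $B^\circ$ and $\tilde X$ in place of $B$ and $X_0$. Then $B'-B''$ has rank at most $6$, so it is enough to bound $s_{15}(\sym B'')$ from below.

Let $Q=(B^\circ)^{-1}$, which is bounded. Let the columns of $Y$ be a real orthonormal basis of $\ker\tilde X$. From $\tilde XB''=0$, $B''\tilde X^\top=0$ and $B''QY=Y$ we get $B''=Y(Y^\top QY)^{-1}Y^\top$. By \eqref{E:Sym},
\[
s_j(\sym B'')\ge\|Q\|^{-2}s_j(Y^\top Q_sY),\qquad Q_s=\sym Q.
\]
The projection $P=YY^\top$ differs by bounded rank from the projection onto $\ker X$. By the Mar\v{c}enko--Pastur theorem, it is within $o(\sqrt T)$ in Frobenius norm of a fixed continuous function of $X^\top X$. Since $W$ is a block of a Wigner matrix, $P$ is asymptotically free from $Q_s$ \cite[Thm.~5.4.5]{agz}. Therefore, in probability,
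\[
T^{-1}\|Y^\top Q_sY\|_F^2=T^{-1}\Tr(PQ_sPQ_s^*)\to(1-c)^2\int|a|^2+c(1-c)\Big|\int a\Big|^2,
\]
where $a=\frac w2\big(\frac1{z-u}+\frac1{z-\bar u}\big)$ is the symbol of $Q_s$. The limit is positive. As $Q_s$ is bounded, a positive fraction of the singular values of $Y^\top Q_sY$ are bounded below. This proves the claim.

\emph{Step 3: anti-concentration.} For a complex symmetric matrix $A$, the maximum of $|x^\top Ax|$ over complex unit vectors is $\|A\|$. Choose a complex unit vector $x_1$ with $|x_1^\top B'x_1|=\|\sym B'\|$. Then choose a unit vector $x_2$ with $x_1^\top B'x_2=0$ and $|x_2^\top B'x_2|\ge s_3(\sym B')$. At this point $|p|\ge s_3(\sym B')\|\sym B'\|$.

Condition on an $X_0$ with $s_3(\sym B')\ge\delta$. As a polynomial in the two rows of $W$, the homogeneous quartic $p$ then has a coefficient of degree four whose modulus is at least $T^{-C}\|\sym B'\|$. By Lemma~\ref{L:Anti}, $|p|\ge T^{-C}\|\sym B'\|$ outside an event of probability $CT^{-3}$. A union bound over the pairs of rows and \eqref{E:Block} finish the proof.
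\end{proof}

\section{The limiting potential and its Cauchy transform}\label{S:Pot}
Write \eqref{E:L} as $2cL(z)=\min_s\max_{|\xi|\le1}\Phi$, where
\[
\Phi=\int\log D-2cs,\qquad D=w^2+2e^sw\re(\xi(z-u))+e^{2s}|z-u|^2.
\]

\begin{defn}\label{D:Omega}
Let $\Omega$ be the set of $z\notin Z$ for which there is $g\in\Cbb$ such that
\begin{equation}\label{E:b}
b_z(u)=\frac{g(z-u)}{w(u)+g(z-u)}\qquad\text{satisfies}\qquad\int b_z=c,\qquad\int|b_z|^2<c.
\end{equation}
\end{defn}

\subsection{The saddle point}
\begin{lem}\label{L:Saddle}
The function $L$ is continuous on $\Cbb$. For $z\notin Z$ the optimizer $(s,\xi)$ is unique. It is the only pair for which $D>0$ on the circle, $\xi$ maximizes $\Phi(s,\cdot)$, and $\partial_s\Phi=0$. Off $Z$, the optimizer and $\nabla L$ are locally Lipschitz in $z$.
\end{lem}

\begin{proof}
If $\xi=|\xi|e^{i\phi}$, then $D\ge e^{2s}(\im(e^{i\phi}(z-u)))^2$. So $\log D$ is locally uniformly integrable, and $\Phi$ is continuous. Also $\Phi(s,0)\to\infty$ as $|s|\to\infty$, locally uniformly in $z$. Hence $L$ is continuous.

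Let $z\notin Z$. For each $s$, the function $\Phi$ is strictly concave in $\xi$ and has a unique maximizer. We claim that $D>0$ there. A zero $u_0$ of $D$ requires $|\xi|=1$ and $e^s\xi(z-u_0)=-w(u_0)<0$. Since $w$ is Lipschitz, $D\le C|u-u_0|^2$. The outward derivative
\[
\xi\cdot\nabla_\xi\Phi=\int\frac{2e^sw\re(\xi(z-u))}{D}
\]
would then be $-\infty$, which is impossible at a maximum.

Put $x=\re(\xi(z-u))/|z-u|$ and $\chi=\cosh(s+\log(|z-u|/w))$. Then $D=2e^sw|z-u|(\chi+x)$, and
\begin{equation}\label{E:Convex}
\partial_s^2\Phi=\int\frac{1+\chi x}{(\chi+x)^2}=\xi\cdot\nabla_\xi\Phi+\int\frac{1-x^2}{(\chi+x)^2}.
\end{equation}
At the maximizer the first term is nonnegative and the second is positive. So $\max_\xi\Phi$ is touched from below, at every $s$, by a function with positive second derivative. It is therefore strictly convex. By uniqueness of the maximizer it is differentiable, with derivative $\partial_s\Phi$. This proves uniqueness and the characterization, and continuity of the optimizer follows.

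Near an optimizer, $\Phi$ is smooth, strongly convex in $s$ and strongly concave in $\xi$. Thus the field $(\partial_s\Phi,-\nabla_\xi\Phi)$ is strongly monotone there. The optimizer solves the variational inequality for this field on $\R\times\{|\xi|\le1\}$, so it is locally Lipschitz in $z$. The same holds for $2c\nabla L=\nabla_z\Phi$.
\end{proof}

\subsection{Density and support}
\begin{thm}\label{T:Shape}
Let $0<c<1$, and let $w$ be as in (S) or (R).
\begin{enumerate}
\item[(a)] $\mu=\frac1{2\pi}\Delta L$ is an absolutely continuous probability measure. Its support is the closure of an open set $\cB$ whose boundary has zero area. The density is real-analytic and strictly positive on $\cB$.
\item[(b)] $\supp\mu\subset\{|z|<1\}\cup Z$, and the complement of $\supp\mu\cup Z$ is exactly $\Omega$.
\item[(c)] On $\Omega$ the number $g=g(z)$ in \eqref{E:b} is unique and holomorphic, $w+g(z-u)$ has no zero on the circle, and
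\begin{equation}\label{E:Cauchy}
\int\frac{d\mu(\lambda)}{z-\lambda}=\frac1c\int\frac{g}{w+g(z-u)}.
\end{equation}
At infinity, $zg(z)\to\gamma>0$, where $\int\gamma/(w+\gamma)=c$. On the unbounded component $\Omega_\infty$ of $\Omega$, the function $w+g(z-u)$ has winding number zero.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\cB$ be the open set of $z\notin Z$ whose optimizer has $|\xi|<1$. Put $g=e^s\xi$. On $\overline\cB\setminus Z$ we have $\nabla_\xi\Phi=0$, that is, $\int w(z-u)/D=0$. So $z$ is a weighted mean of $u$, and $|z|<1$.

\emph{Step 1: the complement of $\cB$.} If $|\xi|=1$, then $D=|w+g(z-u)|^2$ and
\begin{equation}\label{E:bb}
b_z-|b_z|^2=wg(z-u)/D.
\end{equation}
Stationarity in $s$ and in $\arg\xi$ says that $\int b_z=c$. The outward derivative is nonnegative exactly when $\int|b_z|^2\le c$. Moreover, $b_z\in L^2$ forces $D>0$, because $w$ is Lipschitz. By Lemma~\ref{L:Saddle}, a point $z\notin Z$ lies outside $\cB$ if and only if some $g$ satisfies $\int b_z=c$ and $\int|b_z|^2\le c$. This $g$ is unique.

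At such a point, $g\,\partial_g\int b_z=c-\int b_z^2$. This is nonzero, since otherwise $b_z$, and hence $g(z-u)$, would be real almost everywhere. So the equation $\int b_z=c$ has a holomorphic solution $g(z)$ nearby. Along it, $\beta(z)=\int|b_z|^2$ is real-analytic and $\partial_z\partial_{\bar z}\beta=\int|\partial_zb_z|^2>0$. The inequality is strict because $g'(z)(z-u)+g(z)$ is not identically zero in $u$.

By continuity of the optimizer, $\cB$ is locally the set $\{\beta>c\}$. Since $\beta$ has no local maximum, $\partial\cB$ is locally the set $\{\beta=c\}$, which has zero area. It follows that $\Omega$ is the complement of $\overline\cB\cup Z$. On $\Omega$,
\[
L(z)=\frac1c\int\log|w+g(z)(z-u)|-\log|g(z)|
\]
is harmonic. At $z=\infty$, use the variables $1/z$ and $zg$. The function $b_\infty=\gamma/(w+\gamma)$ satisfies $\int b_\infty=c$ and $\int b_\infty^2<c$, so the implicit function theorem applies there too. Thus $zg\to\gamma$ and $L=\log|z|+O(1)$. The winding number is zero at infinity and is locally constant on $\Omega$.

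\emph{Step 2: positivity on $\cB$.} Put $\alpha=w/(z-u)$ and $P=e^{2s}$. Since $\int\log|z-u|=0$ for $|z|<1$, the number $2cL$ is a critical value in $(g,P)$ of
\[
\Psi=\int\log d(\alpha)-c\log d(0),\qquad d(\alpha)=|\alpha|^2+2\re(\bar\alpha g)+P.
\]
At the critical point put $y=(P-|g|^2)^{1/2}>0$ and $\zeta=(\alpha+g)/y$, so that $d=y^2(1+|\zeta|^2)$. Define
\[
n(\alpha)=\frac{(2\re\zeta,\ 2\im\zeta,\ |\zeta|^2-1)}{1+|\zeta|^2},\qquad
\varepsilon(\alpha)=(1+|\zeta|^2)\,\partial_\zeta n=\frac{(1-\bar\zeta^2,\ -i(1+\bar\zeta^2),\ 2\bar\zeta)}{1+|\zeta|^2}.
\]
The vectors $\re\varepsilon$, $\im\varepsilon$ and $n$ form an orthonormal frame of constant orientation. Hence
\begin{equation}\label{E:Frame}
nn^\top+\varepsilon\varepsilon^*\ \text{is an affine function of }n.
\end{equation}
Both $n$ and $\varepsilon\varepsilon^*$ extend continuously to $\alpha=\infty$.

A variation of $(g,P)$ adds an arbitrary real affine function of $\alpha$ to $d$. We may therefore choose linear coordinates for $(g,P)$ in which the gradient of $\log d$ is $n-n(\infty)$. Let $\int_0$ denote the average under the law that gives $\alpha=0$ mass $c$ and $\alpha=\infty$ mass $1-c$. Stationarity reads $\int n=\int_0n$. By this and \eqref{E:Frame}, the Hessian of $\Psi$ in $(g,P)$ is
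\[
H=\int_0nn^\top-\int nn^\top=\Gamma-\Gamma_0,\qquad \Gamma=\int\varepsilon\varepsilon^*,\qquad\Gamma_0=\int_0\varepsilon\varepsilon^*.
\]
Here $\Gamma\succ0$, because $\alpha$ takes infinitely many values, and $\Gamma_0$ has rank two. Choose $v$ with $\Gamma_0v=0$ and $v^*\Gamma v=1$. Then $\Gamma^{1/2}v$ is an eigenvector of $\Gamma^{-1/2}H\Gamma^{-1/2}$ with eigenvalue $1$. The other two eigenvalues are negative, since $H$ is negative definite in the two directions of $g$. Thus $H$ is invertible, $L$ is real-analytic on $\cB$, and $H^{-1}\preceq vv^*$.

Put $\lambda=\partial_z\alpha/(y(1+|\zeta|^2))$. At fixed $(g,P)$ we have $\partial_z\partial_{\bar z}\Psi=\int|\lambda|^2$, and the mixed derivative in $z$ and $(g,P)$ is $m=\int\lambda\varepsilon$. Differentiating the critical value gives
\[
2c\,\partial_z\partial_{\bar z}L=\int|\lambda|^2-m^*H^{-1}m\ \ge\ \int|\lambda|^2-\Big|\int\lambda\,v^*\varepsilon\Big|^2.
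\]
As $\int|v^*\varepsilon|^2=1$, the right side is nonnegative. The function $(1+|\zeta|^2)v^*\varepsilon$ is a polynomial of degree at most two in $\bar\alpha$. Since $\Gamma_0v=0$, its constant and quadratic coefficients vanish. Equality in the Cauchy--Schwarz inequality would therefore make $\partial_z\alpha$ a constant multiple of $\alpha$. But $\partial_z\alpha=-\alpha/(z-u)$. Hence $\Delta L>0$ on $\cB$.

\emph{Step 3: conclusion.} Off $Z$, Lemma~\ref{L:Saddle} shows that $\Delta L$ is a locally bounded function. It is positive on $\cB$ and zero almost everywhere else. Since $L$ is continuous and $Z$ is finite, $L$ is subharmonic on $\Cbb$ and $\Delta L$ does not charge $Z$. The growth of $L$ gives total mass one. By Liouville's theorem, $L$ is the logarithmic potential of $\mu$ up to a constant. Differentiating on $\Omega$ gives \eqref{E:Cauchy}.
\end{proof}

\subsection{The determinant of the free model}
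\begin{lem}\label{L:FreeDet}
Fix $z$ with $|z|\ne1$. Let $\alpha=w/(z-u)$ and $\cD=\diag(0,-\alpha(J))$, and put $\ell_\fr(\eta)=T^{-1}\Tr\E_\fr\log(\cL_\fr^*\cL_\fr+\eta^2)$. Then $\ell_\fr'(\eta)\le C$ for $0<\eta\le1$ and large $T$, and
\[
\lim_{\eta\to0}\lim_{T\to\infty}\ell_\fr(\eta)=2cL(z)-2\int\log|z-u|+2c\log c-2c.
\]
\end{lem}

\begin{proof}
Let $c_T=N/T$, and let $\int_T$ denote the average over the $T$-th roots of unity. Put $\mathbf a=(\alpha,\eta)\in\Cbb\times\R=\R^3$. For $\mathbf x$ in the closed unit ball of $\R^3$, define
\[
\Phi_\eta(s,\mathbf x)=\int_T\log\big(|\mathbf a|^2+2e^s\mathbf a\cdot\mathbf x+e^{2s}\big)-2c_Ts+2\eta e^sx_3,\qquad
\psi_T(\eta)=\min_s\max_{\mathbf x}\Phi_\eta.
\]
For $\eta>0$, this function is concave in $\mathbf x$ and has a positive derivative in $x_3$. So its maximizer is unique, lies on the unit sphere, and has $x_3>0$. Testing with $\mathbf x=0$ shows that a minimizing $s$ exists, and that it is bounded uniformly for $\eta\le1$ and large $T$. At the optimum, $\mathbf g=(g,y)=e^s\mathbf x$ is a critical point of
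\[
\int_T\log|\mathbf a+\mathbf g|^2-c_T\log|\mathbf g|^2+2\eta y.
\]
In other words, $y>0$ and
\begin{equation}\label{E:Crit}
\int_T\frac{\mathbf a+\mathbf g}{|\mathbf a+\mathbf g|^2}+(0,\eta)=c_T\frac{\mathbf g}{|\mathbf g|^2}.
\end{equation}

Write $[p,h]=\left(\begin{smallmatrix}ih&p\\ \bar p&ih\end{smallmatrix}\right)$, so that $-[p,h]^{-1}=[-p,h]/(|p|^2+h^2)$. Let $G$ equal $c_T^{-1}[\bar g,y]\otimes I_N$ on the two copies of the first block. On the two copies of the second block, let it equal $-[\alpha+g,\eta+y]^{-1}$ evaluated at $u=J$. By \eqref{E:S}, equation \eqref{E:MDE} for the Hermitization of $\cL_\fr$ reduces to \eqref{E:Crit}. Since $\im G\succ0$, we conclude that $G=\E_\fr\mathcal R_\fr(\eta)$. In particular $\mathbf g$ is smooth in $\eta$, and
\[
\ell_\fr'(\eta)=T^{-1}\im\Tr G=2y+2\int_T\frac{\eta+y}{|\mathbf a+\mathbf g|^2}=\psi_T'(\eta).
\]
By \eqref{E:Crit}, this is at most $2e^s+2e^{-s}\le C$ for $\eta\le1$.

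As $\eta\to\infty$ we have $G=i/\eta+O(\eta^{-2})$, so $\mathbf g=(0,c_T/\eta)+O(\eta^{-2})$. Comparison at infinity gives $\ell_\fr=\psi_T+2c_T\log c_T-2c_T$.

On the upper half-ball the argument of the logarithm is at least $\eta^2$. So $\psi_T(\eta)$ converges to the same min--max with $\int$ and $c$ in place of $\int_T$ and $c_T$. On this half-ball the limiting function decreases, as $\eta\downarrow0$, to $\Phi(s,x_1+ix_2)-2\int\log|z-u|$. Decreasing limits of continuous functions commute with maxima over compact sets and with infima. The result follows.
\end{proof}

\section{Roots of large autoregressions fitted to separable processes}\label{S:Main}
\begin{thm}[Limiting distribution of the roots]\label{T:LSD}
Under Assumption~\ref{A}, the ESD of $\hat A$ converges weakly in probability to $\mu=\frac1{2\pi}\Delta L$. The limit depends only on $c$ and $w$.
\end{thm}

\begin{proof}
Fix $z$ as in Lemma~\ref{L:LSV}, and put
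\[
\tilde\cL=\begin{pmatrix}0&\tilde X\\ \tilde X^\top&-Q\end{pmatrix},\qquad Q=\Sigma^{-1/2}(z-J)^{-1}\Sigma^{-1/2},\qquad
\ell(\eta)=T^{-1}\log\det(\tilde\cL^*\tilde\cL+\eta^2).
\]
The Schur complement formula gives $|\det\tilde\cL|=|\det Q|\,|\det M_z^\circ|$, and $\|\tilde\cL^{-1}\|\le T^C$ w.h.p.

By Lemma~\ref{L:Time}(a), $\tilde\cL$ is within $CT^{1/4}$ in Frobenius norm of the matrix $\cL$ built on the $\cD$ of Lemma~\ref{L:FreeDet}. Replacing one by the other changes $\ell'(\eta)$ by at most $CT^{-1/4}\eta^{-2}$. Corollary~\ref{C:Free}(a),(b) then has two consequences.

First, $\ell'(\eta)-\ell_\fr'(\eta)\to0$ in probability for each $\eta>0$. Both $\ell$ and $\ell_\fr$ equal $2(1+c_T)\log\eta+O(\eta^{-2})$ at infinity, w.h.p. So $\ell(\eta)-\ell_\fr(\eta)\to0$ in probability for each $\eta>0$.

Second, $\E\ell'(\eta)\le C$ for $\eta_0\le\eta\le1$, where $\eta_0=T^{-1/20}$. Hence $\E(\ell(\eta)-\ell(\eta_0))\le C\eta$. For $0\le x\le T^C$ we have $\log(1+x)\le C(\log T)\,x/(1+x)$. So w.h.p.
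\[
0\le\ell(\eta_0)-\ell(0)=\frac1T\sum_j\log\Big(1+\frac{\eta_0^2}{s_j(\tilde\cL)^2}\Big)\le C\eta_0\,\ell'(\eta_0)\log T,
\]
and the right side tends to zero in probability.

Thus $\ell(0)$ converges in probability to the limit in Lemma~\ref{L:FreeDet}. Also $T^{-1}\log|\det(z-J)|\to\int\log|z-u|$. So $N^{-1}\log|\det M_z^\circ|$ converges to $L(z)$ after subtraction of a number that does not depend on $z$. The matrices $M_z$ and $M_z^\circ$ differ by rank one, and w.h.p.\ both they and their inverses have norm at most $T^C$. Their log-determinants therefore differ by $O(\log T)$. Equation \eqref{E:Pencil} and Lemma~\ref{L:Girko} complete the proof.
\end{proof}

We next count the roots outside the support. Define
\begin{equation}\label{E:h}
h(z)=\det\Big(I_k+\frac1c\int w\,b_z\,d\nu\Big),\qquad z\in\Omega_\infty\cup\{\infty\},
\end{equation}
with $h=1$ if $k=0$. This function is holomorphic, and $h(\infty)\ge1$ because $b_\infty\ge0$.

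\begin{thm}[Roots outside the support]\label{T:Outliers}
Under Assumption~\ref{A}, the following hold.
\begin{enumerate}
\item[(a)] Let $\mathcal K$ be a compact subset of $\Omega_\infty\cup\{\infty\}$ with no zero of $h$ on its boundary. W.h.p.\ the number of roots in $\mathcal K$ equals the number of zeros of $h$ in $\mathcal K$, counted with multiplicity. In particular, if $k=0$ then $\mathcal K$ contains no root w.h.p.
\item[(b)] Every compact subset of $\Omega$ contains at most $C\log T$ roots w.h.p.
\item[(c)] If $k=0$ and (S) holds, the spectral radius of $\hat A$ converges in probability to $\max\{|z|:z\in\supp\mu\}$, which is less than $1$.
\end{enumerate}
\end{thm}

\begin{proof}
We use the pencil
\[
\cL_z=\begin{pmatrix}0&X&0\\X^\top&0&-\Sigma^{-1/2}\\0&-\Sigma^{-1/2}&K_z\end{pmatrix},
\]
and write $\tilde\cL_z$ for the same matrix with $\tilde X$ in place of $X$. The Schur complement of the last two blocks of $\tilde\cL_z$ is $M_z$. So the roots are the zeros of $\det\tilde\cL_z$. Near infinity we replace $(K_z,g)$ by $(K_z/z,zg)$ throughout, which does not change the ratio $\det\tilde\cL_z/\det\cL_z$.

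\emph{Proof of (a).} Fix $z\in\Omega_\infty\cup\{\infty\}$, and put
\[
G=\frac g{c_T}I_N\ \oplus\ \begin{pmatrix}-g&-\Sigma^{-1/2}\\-\Sigma^{-1/2}&K_z\end{pmatrix}^{-1}.
\]
By Theorem~\ref{T:Shape}(c) and Lemma~\ref{L:Time}(b), the matrix $\Sigma^{-1}+gK_z$ has a bounded inverse. So $G$ is bounded, and its middle block
\[
G_{22}=-g^{-1}\big(I-\Sigma^{-1/2}(\Sigma^{-1}+gK_z)^{-1}\Sigma^{-1/2}\big)
\]
has symbol $-b_z/g$.

We check the hypotheses of Lemma~\ref{L:Lehner}. By \eqref{E:S}, the only nonzero block of $G^{-1}+\cS(G)-\cD$ is the scalar $c_T/g+T^{-1}\Tr G_{22}$. It tends to $(c-\int b_z)/g=0$. The two maps in that lemma send $I$ to bounded matrices of the form $\diag(y_1I,y_2I,0)$. On such matrices both act by
\[
(y_1,y_2)\mapsto\big(y_2\,T^{-1}\|G_{22}\|_F^2,\ y_1|g|^2/c_T\big).
\]
The square of this map is multiplication by a number that tends to $c^{-1}\int|b_z|^2<1$.

Lemma~\ref{L:Lehner} and Corollary~\ref{C:Free}(c) now show that $\cL_z^{-1}$ is bounded w.h.p., and that its bilinear forms are approximated by those of $G$. The pencil is Lipschitz in $z$, or in $1/z$ near infinity. A finite cover therefore makes the bound uniform on a neighborhood of $\mathcal K$.

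The difference $\tilde\cL_z-\cL_z$ consists of the blocks $\Lambda V$ and $V^\top\Lambda^\top$, and $V$ is bounded. So the ratio $\det\tilde\cL_z/\det\cL_z$ is a $2k\times2k$ determinant. W.h.p.\ it is holomorphic and bounded near $\mathcal K$. For each $z$ it differs by $o(1)$ in probability from
\[
\det\begin{pmatrix}I_k&VG_{22}V^\top\\(g/c_T)I_k&I_k\end{pmatrix}.
\]
By \eqref{E:Symbol}, $VG_{22}V^\top\to-g^{-1}\int wb_z\,d\nu$. So the ratio converges to $h$, and by equicontinuity it does so uniformly on $\mathcal K$. Rouch\'e's theorem gives (a).

\emph{Proof of (b).} In $\cL_z$, replace $\Sigma^{-1/2}$ by $\sqrt w(J)$ and $K_z$ by $z-J$. The preceding argument applies to this pencil at every $z\in\Omega$, whatever the winding number, because $w(J)+g(z-J)$ is normal with a nonvanishing symbol. So w.h.p.\ its inverse is uniformly bounded on any given closed disc in $\Omega$.

By the definition of a symbol, $\tilde\cL_z$ differs from this pencil by a constant matrix of arbitrarily small norm plus a matrix of bounded rank and bounded norm. Add the small matrix to the pencil, and call the result $\cL_z'$. W.h.p.\ the ratio $\det\tilde\cL_z/\det\cL_z'$ is holomorphic and bounded on the disc. Its reciprocal is at most $C(1+\|\tilde\cL_z^{-1}\|)^C$ in modulus. By Lemma~\ref{L:LSV}, for almost every choice of center, this bound is at most $T^C$ at the center w.h.p. Jensen's formula then allows at most $C\log T$ zeros in the concentric disc of half the radius. Finitely many such discs cover the given compact set.

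Part (c) follows from (a), Theorem~\ref{T:LSD} and Theorem~\ref{T:Shape}(b).
\end{proof}

\begin{rem}
Part (b) does not say that the holes of the support are free of roots. The winding number can be nonzero there, and then Lemma~\ref{L:Time}(b) does not apply.
\end{rem}

\subsection{Autoregressive noise}
We now take the temporal model of \cite{miqiu}, namely $\Sigma^t[a,b]=r^{|a-b|}$ with $0<r<1$. Multiplying $w$ by a constant does not change $\mu$, so we may put $w=|1-ru|^2$. The value $r=1$ then stands for the random walk.

\begin{cor}\label{C:AR}
Let Assumption~\ref{A} hold with this $w$.
\begin{enumerate}
\item[(a)] For $0<r\le1$, the mean of $\mu$ is the unique $q\in(0,r)$ such that $(r-q)(1-rq)=cr(1-q^2)$. For the random walk it is $(1-c)/(1+c)$.
\item[(b)] Let $0<r<1$. If $c\le1-r^2$, then $r\in\supp\mu$. If $c>1-r^2$, then $r$ lies in a bounded component of $\Cbb\setminus\supp\mu$, and a fixed disc around $r$ contains at most $C\log T$ roots w.h.p.
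\end{enumerate}
\end{cor}

\begin{proof}
The right side of \eqref{E:Cauchy} is $c^{-1}\int b_z/(z-u)$. Expanding at infinity shows that the mean of $\mu$ is $c^{-1}\int ub_\infty$. Write $w+\gamma=(r/q)|1-qu|^2$ with $0<q<r$, so that $\gamma q=(r-q)(1-rq)$. Then $b_\infty$ is a multiple of the Poisson kernel at $q$. Hence $c=\gamma q/(r(1-q^2))$ and $\int ub_\infty=cq$. This proves (a).

At $z=r$,
\[
w+g(r-u)=\bar u(u-r)\big(1-(r+g)u\big),\qquad b_r=\frac{gu}{(r+g)u-1}.
\]
If $|r+g|<1$, then $\int b_r=0$. If $|r+g|=1$ and $g\ne0$, then $b_r\notin L^2$. So \eqref{E:b} requires $|r+g|>1$, and in that case
\[
\int b_r=\frac g{r+g},\qquad\int|b_r|^2=\frac{|g|^2}{|r+g|^2-1}.
\]
The first condition in \eqref{E:b} gives $g=cr/(1-c)$, which is admissible when $r>1-c$. The second becomes $cr^2<r^2-(1-c)^2$, that is, $r^2>1-c$. This inequality implies $r>1-c$. So $r\in\Omega$ exactly when $c>1-r^2$. The winding number is then $1$, so $r\notin\Omega_\infty$. Apply Theorem~\ref{T:Shape}(b) and Theorem~\ref{T:Outliers}(b).
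\end{proof}

\subsection{Low-rank dynamic modes}
For temporally white noise everything is available in closed form. Suppose the signal has the lagged covariances of a first-order recursion, that is,
\begin{equation}\label{E:Factor}
\int u^j\,d\nu=\Theta(A_F^\top)^j,\qquad j\ge0,
\end{equation}
where $A_F$ has spectral radius at most one. An important example is the \emph{undamped rotating mode} of strength $\theta>0$,
\begin{equation}\label{E:Mode}
F_t=\sqrt{2\theta}\,(\cos\omega t,\ \sin\omega t)^\top,\qquad0<\omega<\pi.
\end{equation}
For it, $\Theta=\theta I_2$ and $A_F$ is the rotation by $\omega$.

\begin{cor}[Phase transition in white noise]\label{C:White}
Let Assumption~\ref{A} hold with $\Sigma^t=I$. Then $\mu$ has density $\frac{1-c}{\pi c}(1-|z|^2)^{-2}$ on $|z|<\sqrt c$. Under \eqref{E:Factor}, the limits of the roots in $|z|>\sqrt c$ are exactly the eigenvalues in that region of
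\[
A_F(\Theta+cI)(\Theta+I)^{-1}.
\]
In particular, the mode \eqref{E:Mode} gives two outliers at $e^{\pm i\omega}(\theta+c)/(\theta+1)$ if $\theta>\sqrt c$, and none otherwise.
\end{cor}

\begin{proof}
For $|z|^2<c$, take $e^s\xi=\bar z/(1-|z|^2)$ and $e^{2s}=c/((1-c)(1-|z|^2))$. Then $|\xi|<1$ and $D=|z-u|^2/((1-c)(1-|z|^2))$. So $\int(z-u)/D=0$ and $\int e^{2s}|z-u|^2/D=c$, and this pair is the optimizer. Hence $2cL=-(1-c)\log(1-|z|^2)$ up to a constant. This gives the stated density, which has total mass one.

For $|z|^2>c$, the solution of \eqref{E:b} is $g=c/((1-c)z)$, with $b_z=c(z-u)/(z-cu)$. This function is analytic in $u$ on the closed unit disc. So \eqref{E:Factor} gives
\[
h(z)=\frac{\det\big(z(\Theta+I)-A_F(\Theta+cI)\big)}{\det(z-cA_F)}.
\]
Apply Theorem~\ref{T:Outliers}(a). Finally, $(\theta+c)/(\theta+1)>\sqrt c$ is equivalent to $\theta>\sqrt c$.
\end{proof}

For general $w$, the displacement of an outlier can be inverted. Given $\lambda\in\Omega_\infty$ with $|\lambda|<1$, let $\hat\tau$ be the unique positive number such that $|\lambda+\hat\tau/g(\lambda)|=1$, and put
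\begin{equation}\label{E:Est}
\hat u=\lambda+\frac{\hat\tau}{g(\lambda)},\qquad\hat\theta=c\Big(\frac1{\hat\tau}-\frac1{w(\hat u)}\Big).
\end{equation}
This plays for the roots the role that the shrinkage rule of \cite{miqiu} plays for covariance eigenvalues. It uses $c$ and $w$, but not $\Sigma^s$.

\begin{cor}[Estimation of a mode]\label{C:Est}
Let Assumption~\ref{A} hold with the signal \eqref{E:Mode}. The zeros of $h$ are the points $z\in\Omega_\infty$ such that
\begin{equation}\label{E:Forward}
g(z)(u_0-z)=\tau,\qquad\text{where }\ \tau=\frac{c\,w(u_0)}{c+\theta w(u_0)}\ \text{ and }\ u_0\in\{e^{i\omega},e^{-i\omega}\}.
\end{equation}
They lie in the open unit disc, and they exist when $\theta$ is large enough. If $\lambda$ is a root converging to such a zero, then $\hat u\to u_0$ and $\hat\theta\to\theta$ in probability.
\end{cor}

\begin{proof}
The measure $\nu$ has atoms at $e^{\pm i\omega}$, and their masses are $\theta$ times two complementary projections. So $h=\prod_{u_0}(1+\theta w(u_0)b_z(u_0)/c)$, which gives \eqref{E:Forward}. Since $u_0\in\Omega_\infty$ and $g(u_0)\ne0$, a solution near $u_0$ exists when $\tau$ is small.

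By \eqref{E:b} and \eqref{E:bb}, we have $g(z)(z-u_*)>0$, where $u_*$ is the mean of $u$ with weight $w/D$. Together with \eqref{E:Forward}, this places $z$ on the open segment from $u_*$ to $u_0$. Hence $|z|<1$. At $\lambda=z$, the map \eqref{E:Est} is continuous and returns $(u_0,\theta)$. Theorem~\ref{T:Outliers}(a) completes the proof.
\end{proof}

\end{document}
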